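# A Sharp Excitation Threshold for the Normalized Least-Squares Critic in Approximately Optimal Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximately optimal tracking controller of Kamalapurkar, Dinh, Bhasin, and Dixon trains $N$ critic weights by least squares with a forgetting factor $\lambda$ and a normalization gain $\nu$. Its analysis assumes that the normalized regressor is persistently exciting. For every bounded regressor, this assumption is shown to hold if and only if $\lambda\nu$ is less than an explicit index of the regressor, which never exceeds $1/N$. The exact convergence rate of the unperturbed critic is obtained, and robustness to bounded perturbations is characterized for persistently exciting Lipschitz regressors. For every $N$, a probed closed-loop example with arbitrarily small approximation error is given in which learning breaks down exactly at $N\lambda\nu=1$.

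## I. Introduction

Approximate dynamic programming (ADP) learns a controller by fitting a neural network (NN) to the optimal value function. Online ADP requires enough neurons to represent the value function and enough excitation to identify their weights. These requirements are usually treated separately: neurons are added for accuracy, and a probing signal is added for excitation.

For continuous time tracking, ultimate boundedness is established in [1] for a least-squares critic with regressor $\omega$ and gain matrix $\Gamma$. The result assumes that $\psi=\omega/\sqrt{1+\nu\omega^T\Gamma\omega}$ is persistently exciting (PE). The conclusion of [1] interprets this as excitation of the system states, and results such as [2] give conditions on the states that make an ADP regressor PE. However, $\psi$ also depends on $\Gamma$. Thus, it is unclear whether PE of $\psi$ can be weakened to PE of $\omega$.

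Classical results do not settle the question. Corollary 4.3.2 of [3] bounds the gain matrix provided the normalizing signal is bounded, whereas here that signal contains the gain matrix. In discrete time results such as [4], [5], a similar denominator arises from matrix inversion and does not reweight the data. The later design in [6] bounds $\Gamma$ by saturation, which changes the algorithm. The bursting examples in [7] rely on insufficient excitation.

The closest results are in robust statistics. The equilibrium equation of the averaged gain dynamics defines an M-estimator of scatter [8]. Existence of such estimators is governed by the probability assigned to subspaces [9]–[11], and the two subspace conditions in this paper are time-domain counterparts of those of Kent and Tyler [9] and Tyler [10]. Escape to infinity of related autonomous gradient flows is described in [12], and regret of an online Tyler estimator is studied in [13]. These results do not characterize boundedness under an arbitrary time-varying regressor, nor do they address the weights.

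In this paper, the exact range of validity of the PE assumption in [1] is determined for all bounded regressors, without stationarity or slow adaptation (Theorem 1). In particular, no bounded regressor satisfies it once $N\ge1/(\lambda\nu)$. Theorems 2 and 3 give the convergence rate and, for Lipschitz PE regressors, the robustness of the critic on both sides of the threshold. Theorem 4 shows that the threshold also occurs in closed loop. The main tool is a maximum principle for the polygon formed by the partial sums of the logarithms of the eigenvalues of $\Gamma$. The use of such polygons is borrowed from Harder–Narasimhan theory (cf. [14]).

## II. Formulation of the learning problem

In [1], the tracking error $e$ and the desired trajectory form a state $\zeta$ with dynamics $\dot\zeta=F+G\mu$ and local cost $r=e^TQe+\mu^TR\mu$. The optimal value function $V^*$ is approximated by $W^T\sigma(\zeta)$, where $W\in\mathbb R^N$. The policy, the regressor, and the Bellman error are

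$$\mu=-\tfrac12R^{-1}G^T\sigma'^T\hat W_a,\qquad \omega\triangleq\sigma'(F+G\mu),\qquad \delta\triangleq\hat W_c^T\omega+r .$$

With positive gains and $\Gamma(0)=\Gamma(0)^T>0$, the update laws are

$$\dot{\hat W}_c=-\frac{\eta_c\Gamma\omega\,\delta}{1+\nu\omega^T\Gamma\omega},\qquad 
\dot\Gamma=\eta_c\Big(\lambda\Gamma-\frac{\Gamma\omega\omega^T\Gamma}{1+\nu\omega^T\Gamma\omega}\Big),\qquad 
\dot{\hat W}_a=-\eta_{a1}(\hat W_a-\hat W_c)-\eta_{a2}\hat W_a. \tag{1}$$

A signal $w$ is PE with constants $T,\alpha>0$ if $\int_t^{t+T}ww^Td\tau\ge\alpha I$ for all $t\ge0$. Assumption 3 of [1] states that $\psi$ is PE. Define

$$\theta\triangleq\lambda\nu,\quad \kappa\triangleq\eta_c/\nu,\quad P\triangleq\nu\Gamma,\quad S\triangleq P^{-1},\quad q\triangleq\omega^TP\omega,\quad m\triangleq\frac q{1+q},$$

along with $\tilde W_c\triangleq W-\hat W_c$, $\tilde W_a\triangleq W-\hat W_a$, and $\Delta\triangleq W^T\omega+r$. The perturbation $\Delta$ collects the effects of the reconstruction error and the actor error. Then

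$$\dot P=\kappa\Big(\theta P-\frac{P\omega\omega^TP}{1+q}\Big),\qquad 
\dot S=\kappa(\psi\psi^T-\theta S),\qquad 
\dot{\tilde W}_c=\frac{\kappa P\omega}{1+q}\,(\Delta-\omega^T\tilde W_c). \tag{2}$$

Sections III and IV treat $\omega$ and $\Delta$ as given signals, under the following assumption.

**Assumption 1.** The regressor $\omega:\mathbb R_{\ge0}\to\mathbb R^N$ is measurable, and $\|\omega\|\le\bar\omega$ for some $\bar\omega>0$.

The logarithms of the eigenvalues of $P$ are denoted by $\ell_1\ge\dots\ge\ell_N$, and $L_k\triangleq\ell_1+\dots+\ell_k$, with $L_0=0$. The set of $N\times k$ matrices with orthonormal columns is $\mathcal U_k$. The measure of a set $A$ is $|A|$, and $x_+\triangleq\max(x,0)$. The letter $C$ denotes positive constants, independent of time, whose values may change.

## III. Excitation index

Since $m<1$, the normalization limits the influence of a sample regardless of its amplitude. Hence, the relevant quantity is the fraction of time during which a subspace is excited. Define

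$$A(U,\xi,t,T)\triangleq\{\tau\in[t,t+T]:\|U^T\omega(\tau)\|>\xi\},\qquad 
d_k\triangleq\sup_{T,\xi>0}\ \inf_{t\ge0,\;U\in\mathcal U_k}\frac{|A(U,\xi,t,T)|}{T}, \tag{3}$$

and $d_0\triangleq0$. Let $s_1\le\dots\le s_N$ be the successive slopes of the largest convex minorant of $k\mapsto d_k$ on $\{0,\dots,N\}$. The *excitation index* of $\omega$ is

$$\theta^*\triangleq s_1=\min_{1\le k\le N}\frac{d_k}{k}\le\frac1N .$$

**Lemma 1.**

(a) *$\theta^*>0$ if and only if $\omega$ is PE. If $\omega$ is PE with constants $T_1,\alpha$, then $\theta^*\ge\alpha/(T_1\bar\omega^2)$.*

(b) *If $\omega$ is periodic, then $d_k$ is the minimum, over $U\in\mathcal U_k$, of the fraction of a period on which $U^T\omega\neq0$.*

(c) *Let $\omega$ be PE and analytic quasi-periodic; that is, $\omega(t)=\Omega(t\varpi)$, where $\Omega$ is real analytic on a torus and $\varpi$ has rationally independent entries. Then $d_k=1$ and $s_k=1/N$ for all $k\geq1$.*

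*Proof:* (a) If $d_1>0$, then (3) directly implies PE. Conversely, PE gives

$$k\alpha\le\int_t^{t+T_1}\|U^T\omega\|^2d\tau\le\bar\omega^2|A(U,\xi,t,T_1)|+\xi^2T_1 .$$

Letting $\xi\to0$ yields $d_k\ge k\alpha/(T_1\bar\omega^2)$.

(b) Let $T_0$ be the period. Averaging $|A(U,\xi,t,T)|/T$ over $t\in[0,T_0]$ shows that $d_k$ is at most the stated fraction for every $U$. Conversely, (3) provides $U_j$ with $|A(U_j,1/j,0,T_0)|\le(d_k+1/j)T_0$. Along a subsequence, $U_j\to U$. If $U^T\omega(\tau)\ne0$, then $\|U_j^T\omega(\tau)\|>1/j$ for all large $j$. By Fatou's lemma, the fraction for $U$ is at most $d_k$.

(c) For each unit vector $v$, PE implies $v^T\Omega\not\equiv0$, so the zero set of $v^T\Omega$ is null. Let $h_\xi(x)\triangleq\min\{1,(|x|/\xi-1)_+\}$. The mean of $h_\xi(v^T\Omega)$ over the torus is continuous in $v$ and increases to $1$ as $\xi\downarrow0$. The convergence is uniform in $v$ by Dini's theorem. By Weyl's equidistribution theorem and equicontinuity, the averages of $h_\xi(v^T\omega)$ over $[t,t+T]$ tend to this mean as $T\to\infty$, uniformly in $t$ and $v$. Thus, $d_1=1$. Finally, $d_1\le d_k\le1$. ∎

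## IV. Stability analysis

Rescaling time changes neither $d_k$ nor the ratio of two PE constants. Hence, the lemmas and proofs in this section take $\kappa=1$, whereas the theorems are stated in the original time.

The technical obstacle is that the eigenvectors of $P$ move, while (3) concerns fixed subspaces. Lemma 3 shows that a fixed subspace suffices whenever the spectrum has a large gap. Lemma 4 constructs a barrier that can only be crossed at such a gap.

**Lemma 2.** *The matrix $P$ exists for all time, and there is a $\underline p>0$, depending only on $P(0)$, $\theta$, and $\bar\omega$, such that for $\tau\le t$,*

$$P(t)\ge\underline pI,\qquad \mathrm e^{-\theta(t-\tau)}P(t)\le P(\tau)\le \mathrm e^{t-\tau}P(t). \tag{4}$$

*The weight error is*

$$\tilde W_c(t)=\mathrm e^{-\theta t}P(t)S(0)\tilde W_c(0)+P(t)\int_0^t\mathrm e^{-\theta(t-\tau)}\frac{\omega\Delta}{1+q}\,d\tau. \tag{5}$$

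*Furthermore, $\dot L_N=N\theta-m$, and for $U\in\mathcal U_k$, the function $Y_U\triangleq-\log\det(U^TSU)$ satisfies*

$$k\ell_N\le Y_U\le L_k,\qquad \dot Y_U=k\theta-m_U,\qquad 0\le m_U\le\min\Big\{m,\frac{\|P\|\,\|U^T\omega\|^2}{1+q}\Big\}. \tag{6}$$

*Proof:* Since $0\le P\omega\omega^TP\le qP$, (2) gives $-P\le\dot P\le\theta P$. This proves global existence and the two-sided bound in (4). The equation for $S$ gives $\|S\|\le\max(\|S(0)\|,\bar\omega^2/\theta)$. Integrating $\frac{d}{dt}(S\tilde W_c)=-\theta S\tilde W_c+\omega\Delta/(1+q)$ yields (5).

The bounds on $Y_U$ follow from eigenvalue interlacing. Differentiation gives $m_U=\omega^TU(U^TSU)^{-1}U^T\omega/(1+q)$. The matrix $S^{1/2}U(U^TSU)^{-1}U^TS^{1/2}$ is an orthogonal projection, so $m_U\le m$. The other bound follows from $(U^TSU)^{-1}\le\|P\|I$. The choice $U=I$ gives $\dot L_N$. ∎

**Lemma 3.** *For every $\iota>0$ there exist $T,M,\xi>0$ with the following property. Let $P>0$ solve (2) on $[t,t+T]$, $t\geq0$, with $\omega$ replaced by any measurable $w$ such that $\|w-\omega\|\le\xi$. Suppose that at time $t+T$, $\ell_k\ge M$ and, if $k<N$, $\ell_k-\ell_{k+1}\ge M$. Then, with $d_k$ computed from $\omega$,*

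$$L_k(t+T)-L_k(t)\le(k\theta-d_k+\iota)T. \tag{7}$$

*Proof:* By subdividing a long interval into the windows provided by (3), common constants $T,\xi$ can be selected such that $|A(U,2\xi,t,T)|\ge(d_k-\iota/2)T$ for all $k$, $U\in\mathcal U_k$, and $t$.

Let the columns of $U$ be the $k$ leading eigenvectors of $P(t+T)$, and evaluate $\ell_k,\ell_{k+1}$ at $t+T$. The function $X\triangleq\log\det(U^TPU)$ satisfies $X(t)\le L_k(t)$ and $X(t+T)=L_k(t+T)$. With $q=w^TPw$,

$$\dot X=k\theta-\frac{\tilde q}{1+q},\qquad \tilde q\triangleq w^TPU(U^TPU)^{-1}U^TPw\ge0 .$$

Completion of squares gives $q-\tilde q=\min_z(w-Uz)^TP(w-Uz)$, which is zero if $k=N$. If $k<N$, the choice $z=U^Tw$ and (4) give

$$q-\tilde q\le \mathrm e^{T+\ell_{k+1}}(\bar\omega+\xi)^2 .$$

On $A(U,2\xi,t,T)$, $\|U^Tw\|>\xi$, so (4) gives $q\ge \mathrm e^{\ell_k-\theta T}\xi^2$. Hence, on this set,

$$1-\frac{\tilde q}{1+q}=\frac{1+q-\tilde q}{1+q}\le \mathrm e^{\theta T-M}\xi^{-2}\big(1+\mathrm e^T(\bar\omega+\xi)^2\big).$$

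Select $M$ so that the right-hand side is at most $\iota/2$. Then $\int_t^{t+T}\tilde q/(1+q)\,d\tau\ge(d_k-\iota)T$, and (7) follows. ∎

**Lemma 4.** *For every $\iota>0$ and $P_0>0$ there is a constant $C$ such that, for every $t_0\ge0$ and every regressor $w$ allowed in Lemma 3, the solution with $P(t_0)=P_0$ satisfies*

$$L_k(t_0+t)\le C+t\sum_{i=1}^k(\theta-s_i+\iota)_+,\qquad t\ge0,\quad 1\le k\le N. \tag{8}$$

*Proof:* With $T$ and $M$ from Lemma 3, define

$$\beta_i(j)\triangleq(\log\|P_0\|)_++(N+1-i)M+jT(\theta-s_i+\iota)_+,\qquad B_k(j)\triangleq\sum_{i=1}^k\beta_i(j).$$

Since the slopes are nondecreasing, $\beta_i\ge M$ and $\beta_i-\beta_{i+1}\ge M$. Since $s_1+\dots+s_k\le d_k$,

$$B_k(j+1)-B_k(j)\ge(k\theta-d_k+\iota)T,\qquad k\geq1. \tag{9}$$

The claim is that $L_k(t_0+jT)\le B_k(j)$ for all $k$ and all integers $j\geq0$. It holds for $j=0$. Suppose that it holds for $j$ and fails for $j+1$. Let $k\in\{0,\dots,N\}$ maximize $L_k(t_0+(j+1)T)-B_k(j+1)$. The maximum is positive, so $k\ge1$.

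Comparison with the indices $k-1$ and $k+1$ shows that, at time $t_0+(j+1)T$, $\ell_k\ge\beta_k(j+1)$ and, if $k<N$, $\ell_{k+1}\le\beta_{k+1}(j+1)$. Thus, Lemma 3 applies. Using (7), (9), and the induction hypothesis, the maximum is nonpositive, which is a contradiction. The bounds in (4) extend the claim to intermediate times. ∎

### A. The threshold and the convergence rate

**Theorem 1.** *Under Assumption 1, for any $\eta_c>0$ and $\Gamma(0)>0$, the following are equivalent:*

1. *$\psi$ is PE;*
2. *$\Gamma$ is bounded;*
3. *$\lambda\nu<\theta^*$.*

*Furthermore, if $\psi$ is PE with constants $T,\underline\psi$, then*

$$\lambda\nu+\frac{\underline\psi}{T\bar\omega^2}\le\theta^*\le\frac1N. \tag{10}$$

*Proof:* From (2),

$$S(t+T)=\mathrm e^{-\theta T}S(t)+\int_t^{t+T}\mathrm e^{-\theta(t+T-\tau)}\psi\psi^Td\tau .$$

If $\psi$ is PE, then $S(t+T)\ge \mathrm e^{-\theta T}\underline\psi I$, so $P$ is bounded. If $P\le\bar pI$, then $\int_t^{t+T}\psi\psi^Td\tau\ge(1/\bar p-\mathrm e^{-\theta T}/\underline p)I$, which is positive definite for large $T$. Thus, the first two statements are equivalent. The third implies the second by Lemma 4 with $k=1$ and $\iota<\theta^*-\theta$.

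It remains to prove (10), which implies the third statement. Let $\psi$ be PE. Since $P$ is bounded above and below, $Y_U$ is bounded uniformly in $U$. Fix $k$, a level $\xi>0$, and a multiple $H$ of $T$. By (3), there exist $t$ and $U$ such that $A\triangleq A(U,\xi,t,H)$ has measure at most $(d_k+\xi)H$.

Consider the function $m_U+\|U^T\psi\|^2/\bar\omega^2$ on $[t,t+H]$. By (6), it is at most $m+1/(1+q)=1$ everywhere, and at most $C\xi^2$ outside $A$. Its average is bounded below using $\dot Y_U=k\theta-m_U$ and PE. Hence,

$$k\theta-\frac CH+\frac{k\underline\psi}{T\bar\omega^2}\le d_k+\xi+C\xi^2 .$$

Letting $H\to\infty$ and $\xi\to0$, and minimizing $d_k/k$ over $k$, yields (10). ∎

To state the rate, fix $\Gamma_0>0$. Let $\Phi(t,t_0)$ map $\tilde W_c(t_0)$ to $\tilde W_c(t)$ when $\Delta=0$ and the critic is started at time $t_0$ with $\Gamma(t_0)=\Gamma_0$.

**Theorem 2.** *Under Assumption 1,*

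$$\lim_{t\to\infty}-\frac1t\log\sup_{t_0\ge0}\|\Phi(t_0+t,t_0)\|=\eta_c\min\Big(\lambda,\frac{\theta^*}{\nu}\Big)\le\frac{\eta_c}{\nu N}. \tag{11}$$

*If $\omega$ is periodic, or is as in Lemma 1(c), then the $i$-th largest eigenvalue of $\Gamma(t)$ has exponential growth rate $\eta_c(\lambda-s_i/\nu)_+$, and the $i$-th largest singular value of $\Phi(t,0)$ has exponential decay rate $\eta_c\min(\lambda,s_i/\nu)$.*

*Proof:* By (5), $\Phi(t_0+t,t_0)=\mathrm e^{-\theta t}P(t_0+t)P_0^{-1}$, where $P_0=\nu\Gamma_0$. Hence, it suffices to find the growth rates of $P$. Lemma 4 provides the upper bounds.

Fix $t,\xi>0$ and select $k$ with $d_k=k\theta^*$. By (3), there exist $t_0$ and $U$ with $|A(U,\xi,t_0,t)|\le(d_k+\xi)t$. Using (4) and (6),

$$k\ell_1(t_0+t)\ge Y_U(t_0+t)\ge-k\log\|P_0^{-1}\|+\big(k\theta-d_k-\xi-\mathrm e^{\theta t}\|P_0\|\xi^2\big)t .$$

Letting $\xi\to0$ gives $\sup_{t_0}\ell_1(t_0+t)\ge(\theta-\theta^*)t-C$. Together with $\ell_1\ge\log\underline p$ and (8), this proves (11).

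For periodic $\omega$, apply (6) with the minimizing $U$ of Lemma 1(b). In the case of Lemma 1(c), apply it with any $U$. In both cases, $L_k(t)\ge(k\theta-d_k)t-C$ for all $k$. Since $k\mapsto L_k(t)$ is concave, $k\mapsto k\theta-(L_k(t)+C)/t$ is a convex minorant of $d_k$. Thus,

$$L_k(t)\ge t\sum_{i\le k}(\theta-s_i)-C .$$

Use this inequality up to the last index with $s_i<\theta$, and use $\ell_i\ge\log\underline p$ for the remaining indices. Then $L_k(t)\ge t\sum_{i\le k}(\theta-s_i)_+-C$. Comparison with (8) gives the limit of $L_k(t)/t$ for every $k$, and subtraction gives the limit of $\ell_i(t)/t$. ∎

### B. Robustness beyond the threshold

By Theorem 2, the unperturbed critic converges whenever $\omega$ is PE, even if $\Gamma$ is unbounded. Approximate learning also requires tolerance of $\Delta$. The critic is called *robust* if $\tilde W_c$ is bounded for every bounded measurable $\Delta$.

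**Theorem 3.** *Let $\omega$ be bounded, globally Lipschitz, and PE. The critic is robust if and only if $\lambda\nu<\theta^*$ or*

$$\liminf_{t\to\infty}\|\omega(t)\|>0\quad\text{and}\quad d_k>\frac kN\ \text{ for all }1\le k<N. \tag{12}$$

*If the critic is not robust, then $\tilde W_c$ is unbounded for some continuous $\Delta$ that tends to zero and has arbitrarily small amplitude.*

*Proof:* The first term in (5) is bounded by (4). Define

$$\gamma(t)\triangleq\int_0^t\mathrm e^{-\theta(t-\tau)}\frac{\|P(t)\omega(\tau)\|}{1+q(\tau)}\,d\tau .$$

The second term in (5) is a linear map of $\Delta$ with norm between $\gamma(t)/N$ and $\gamma(t)$. This holds both on $L^\infty$ and on the continuous functions that tend to zero. By the uniform boundedness principle, robustness is equivalent to boundedness of $\gamma$, and the last assertion follows by scaling $\Delta$.

*Sufficiency.* If $\theta<\theta^*$, then $P$ is bounded, and so is $\gamma$.

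Now assume (12). The first goal is to bound $\ell_1-\ell_N$, which is trivial for $N=1$. For $N>1$, apply Lemma 3 with $\iota=\min_{0<k<N}(d_k-k/N)$. Define $\bar L_k\triangleq L_k-\frac kNL_N$. Select $M'$ such that $2M'\ge M+|\log\underline p|$ and such that

$$\bar L_k\le M'k(N-k),\qquad 0\le k\le N, \tag{13}$$

holds at time $0$. Suppose that (13) holds at $jT$ and fails at $(j+1)T$. An index $k$ of largest violation satisfies $0<k<N$. Comparison with its neighbors gives $\ell_k-\ell_{k+1}\ge2M'$, and hence, $\ell_k\ge M$. By (7) and $\dot L_N\ge N\theta-1$, the increment of $\bar L_k$ over the interval is at most $(k/N-d_k+\iota)T\le0$, which is a contradiction.

Thus, (13) holds at all multiples of $T$. Using (4), $\ell_1-\ell_N=\bar L_1+\bar L_{N-1}$ is bounded. Let $\|\omega\|\ge\omega_0>0$ after time $t_1$. Splitting the integral at $t_1$ gives, for $t\geq t_1$,

$$\gamma(t)\le\|P(0)\|\bar\omega t_1\mathrm e^{\theta t_1}+\frac{\|P(t)\|\operatorname{tr}S(t)}{\omega_0}\le C+\frac{N}{\omega_0}\mathrm e^{\ell_1-\ell_N}.$$

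Hence, $\gamma$ is bounded.

*Necessity.* Let $\gamma$ be bounded and $\theta\ge\theta^*$. By Theorem 1, $P$ is unbounded. Let $T_1,\alpha$ be PE constants and $\Lambda>0$ a Lipschitz constant of $\omega$.

*Step 1: $1+q$ dominates $\|P\|$.* For $t\ge T_1$ and $\tau\in[t-T_1,t]$, define $h(\tau)\triangleq\log(1+\omega(\tau)^TP(t)\omega(\tau))$. By (4), almost everywhere,

$$|h'(\tau)|\le2\Lambda \mathrm e^{T_1}\frac{\|P(t)\omega(\tau)\|}{1+q(\tau)} .$$

Thus, the oscillation of $h$ is at most $2\Lambda \mathrm e^{(1+\theta)T_1}\gamma(t)$. PE gives $\max h\ge\log(\alpha\|P(t)\|/T_1)$, whereas $h(t)=\log(1+q(t))$. After enlarging $C$ to cover $[0,T_1]$,

$$\|P(t)\|\le C(1+q(t)),\qquad t\ge0. \tag{14}$$

*Step 2: the regressor stays away from zero.* By (14),

$$\dot L_N=N\theta-1+\frac1{1+q}\le N\theta-1+C\mathrm e^{-L_N/N}.$$

If $N\theta<1$, then $L_N$ is bounded above. Since $P\ge\underline pI$, this would bound $P$. Hence, $N\theta\ge1$, and $L_N$ is increasing and unbounded. Thus, $\|P\|\to\infty$. Since $q\le\|P\|\|\omega\|^2$, (14) yields $\liminf\|\omega\|>0$. It also yields $m\to1$.

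*Step 3: $P$ is well conditioned.* The equation for $S$ gives $-\dot\ell_N\le-\theta+\|\psi\|^2\mathrm e^{\ell_N}$ almost everywhere. The function $D\triangleq L_N-N\ell_N$ lies between $\ell_1-\ell_N$ and $N(\ell_1-\ell_N)$. Using (14) and $\mathrm e^{\ell_N}\ge\underline p$,

$$\dot D\le-1+C\mathrm e^{\ell_N-\ell_1}\le-1+C\mathrm e^{-D/N}.$$

Hence, $\ell_1-\ell_N$ is bounded.

*Step 4: the subspace inequalities are strict.* Fix $0<k<N$. By Step 3, $Y_U-\frac kNL_N$ is bounded uniformly in $U\in\mathcal U_k$. Its derivative is $\frac kNm-m_U$, and $m\to1$. Thus,

$$\frac1H\int_t^{t+H}m_U\,d\tau\to\frac kN\quad\text{as }H\to\infty,\text{ uniformly in }t\text{ and }U. \tag{15}$$

By (6) and (14), $m_U\le\min(1,C_0\|U^T\omega\|^2)$ for a constant $C_0$. Select $\xi_0>0$ with $C_0\xi_0^2\le1/2$ and $\xi_0^2\le\alpha/T_1$. For $0<\xi\le\xi_0/2$, let $J=[t,t+T_1]$ and $A=A(U,\xi,t,T_1)$.

If $A\ne J$, then $\|U^T\omega\|$ takes a value at most $\xi_0/2$ on $J$. By PE, it also takes a value at least $\xi_0$. It therefore lies strictly between these levels for a time at least $\xi_0/(2\Lambda)$. These times belong to $A$, and $m_U\le1/2$ there. With $c\triangleq\xi_0/(4\Lambda T_1)$, it follows, whether or not $A=J$, that

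$$\int_Jm_U\,d\tau\le|A|-c\,(T_1-|A|)+C_0\xi^2T_1 .$$

Let $H$ be a multiple of $T_1$, and select $t,U$ with $|A(U,\xi,t,H)|\le(d_k+\xi)H$. Sum the last inequality over the subintervals of $[t,t+H]$. Letting $H\to\infty$ and $\xi\to0$, (15) gives $k/N\le(1+c)d_k-c$. Hence, $d_k\ge(k/N+c)/(1+c)>k/N$. ∎

For example, both $\omega=[\cos t,\sin t]^T$ and $\omega=[\sin t,\sin2t]^T$ have $\theta^*=1/2$. The first gives a robust critic for all gains. The second has recurring zeros, and gives a robust critic if and only if $\lambda\nu<1/2$.

### C. Gain conditions and gain selection

If only the PE constants $T_1,\alpha$ and the bound $\bar\omega$ of $\omega$ are known, Lemma 1 and Theorem 1 show that the condition

$$\lambda\nu<\frac{\alpha}{T_1\bar\omega^2} \tag{16}$$

guarantees Assumption 3 of [1]. Under Assumption 1, neither (16) nor (10) can be improved.

To see this, let $0<d\le1/N$. In each period of length $T_1$, let $\omega/\bar\omega$ equal each coordinate vector for a time $dT_1$, and let it vanish otherwise. Then $\alpha=dT_1\bar\omega^2$ and $d_1\le d$, so $\theta^*=d$. Thus, (16) is necessary for this regressor.

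For $\theta<d$, a diagonal $P$ remains diagonal, with decoupled entries. The change of $\log P_{ii}$ over a period is positive for small initial values and negative for large ones, so a periodic solution exists. For this solution, the integral of $m$ over the $i$-th time slot is $\theta T_1$. Hence,

$$\int_t^{t+T_1}\psi\psi^Td\tau=\bar\omega^2(d-\theta)T_1I ,$$

which is equality in the first inequality of (10). The second is an equality for $d=1/N$.

The gain selection algorithm in [1] increases $N$ to reduce the reconstruction error. By (10), this step requires $\lambda\nu$ to be kept below $1/N$. In addition, the sufficient conditions in [1, (35)] imply $\nu>\sqrt{6N}\,\eta_cT$, where $T$ is the PE interval of $\psi$. Hence, whenever those conditions and Assumption 3 of [1] hold with a bounded regressor, the rate in (11) satisfies

$$\eta_c\lambda<\frac{1}{\sqrt6\,N^{3/2}\,T}.$$

## V. A closed-loop example

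In closed loop, $\omega$ and $\Delta$ are generated by the controller and cannot be selected freely. This section shows that the threshold persists.

Consider the scalar plant $\dot x=u$ with a constant desired trajectory and $Q=R=1$. Then $V^*=e^2$ and $\mu^*=-e$. A sinusoidal probing signal is used, as suggested in [1]. The applied input is $u=\mu+\sin t$, and $\omega$ and $\delta$ are computed from $\mu$ as in Section II.

For $0<\varepsilon\le1$, let $y$ be one of the functions

$$y_1(e)\triangleq e-\varepsilon,\qquad y_2(e)\triangleq\frac{e^3}{e^2+\varepsilon^2}.$$

Each is strictly increasing, has a single zero $e_0$, and satisfies $|y(e)-e|\le\varepsilon$. Define

$$b(e)\triangleq[1,e,\dots,e^{N-1}]^T,\qquad \sigma(e)\triangleq\int_0^e2y(x)b(x)\,dx,\qquad W\triangleq[1,0,\dots,0]^T.$$

The derivative of the reconstruction error $V^*-W^T\sigma$ is at most $2\varepsilon$ in magnitude. For $y=y_1$, the basis is polynomial. With the feedback gain $K\triangleq b(e)^T\hat W_a$, whose ideal value is $1$,

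$$\dot e=-Ky+\sin t,\qquad \omega=-2Ky^2b,\qquad r=e^2+K^2y^2,\qquad \Delta=(K-1)^2y^2+e^2-y^2. \tag{17}$$

**Theorem 4.** *For every $N\ge1$, the closed-loop system (1), (17) has the following properties.*

(a) *Fix $\eta_c,\lambda,\nu,\Gamma(0)$ with $N\lambda\nu<1$, and let $e(0)=-1/2$ and $\hat W_c(0)=\hat W_a(0)=W$. There exist $c_0,C>0$ such that if $\varepsilon+\eta_{a2}/\eta_{a1}\le c_0$, then the solution is global, $\Gamma$ is bounded, $|e|\le1$, and*

$$\|\tilde W_c(t)\|+\|\tilde W_a(t)\|\le C(\varepsilon+\eta_{a2}/\eta_{a1}),\qquad t\ge0 .$$

(b) *Let $N\lambda\nu\ge1$. For every $\varepsilon\in(0,1]$, all positive gains, and every initial condition, either the weights are unbounded on the maximal interval of existence, or $\liminf K\le0$ at the end of that interval.*

(c) *If $N=1$, $\lambda\nu\ge1$, $y=y_2$, and the initial weights are positive, then $\hat W_a$ is unbounded.*

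*Proof:* (a) The function $e^\circ\triangleq(\sin t-\cos t)/2$ solves $\dot e^\circ=-e^\circ+\sin t$. The regressor $\omega^\circ\triangleq-2(e^\circ)^2b(e^\circ)$ is analytic and periodic. Its components are linearly independent, so it is PE, and its index is $1/N$ by Lemma 1(c). Lemma 4 provides $\xi,\bar p>0$ such that $P\le\bar pI$ for every regressor within $\xi$ of $\omega^\circ$.

Let $\rho\in(0,1]$ be a constant to be selected. Consider an interval $[0,t_1]$ on which $|e|\le1$ and $a\triangleq\max_{[0,t_1]}\|\tilde W_a\|\le\rho$. There, $|y|\le2$ and $|K-1|\le\sqrt Na$. Since $\frac d{dt}(e-e^\circ)=-(e-e^\circ)+(e-Ky)$,

$$|e-e^\circ|\le\varepsilon+2\sqrt Na,\qquad \|\omega-\omega^\circ\|\le C_1(\varepsilon+a),\qquad |\Delta|\le4Na^2+3\varepsilon,$$

where $C_1$ depends only on $N$. For small $\rho$ and $c_0$, these bounds give $|e|<1$ and $\|\omega-\omega^\circ\|\le\xi$. Extending $\omega$ by $\omega^\circ$ after $t_1$ shows that $P\le\bar pI$ on $[0,t_1]$. Then (5) gives $\|\tilde W_c\|\le C_2(a^2+\varepsilon)$, where $C_2$ depends only on $N,\theta,\xi,\bar p$.

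The actor error satisfies

$$\dot{\tilde W}_a=-(\eta_{a1}+\eta_{a2})\tilde W_a+\eta_{a1}\tilde W_c+\eta_{a2}W,$$

so $a\le C_2(a^2+\varepsilon)+\eta_{a2}/\eta_{a1}$. Selecting $\rho\le1/(2C_2)$ gives $a\le2C_2\varepsilon+2\eta_{a2}/\eta_{a1}$, which is less than $\rho$ for small $c_0$. Thus, neither $|e|=1$ nor $\|\tilde W_a\|=\rho$ is ever reached, and the bounds hold for all time.

(b) Suppose that the weights are bounded and that $K\ge K_->0$ from some time on. The function $z\triangleq e-e_0+\cos t$ satisfies $\dot z=-Ky$, so $|z|$ decreases whenever $|z|>1$. Hence, $e$ and $\omega$ are bounded, the solution is global, and $K\le K_+$ and $|\dot e|\le\Lambda$ for some constants $K_+,\Lambda$.

Since $N\theta\ge1$, $\dot L_N\ge\kappa/(1+q)$. If $L_N$ were bounded, then $P$ and $q$ would be bounded, contradicting this inequality. Thus, $\|P\|\to\infty$.

Substituting (17) into (1) gives

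$$b^T\dot{\hat W}_c=\kappa m\Big(\frac{e^2}{2Ky^2}+\frac K2-b^T\hat W_c\Big), \tag{18}$$

where $m/y^2=4K^2y^2b^TPb/(1+q)$ is defined as zero at $y=0$. The functions $b^T\hat W_c$ and $\dot b^T\hat W_c$ are bounded. Integrating (18) by parts therefore gives, for all large $t$,

$$\int_t^{t+2\pi}m\,\frac{e^2}{y^2}\,d\tau\le C. \tag{19}$$

Next, $e(t_j)=e_0$ for some sequence $t_j\to\infty$. Otherwise, $y$ eventually has one sign, so $z$ is monotone and converges. Then $|y|$ is integrable and Lipschitz in time, so $y\to0$ and $e\to e_0$. This would make $\cos t=z-(e-e_0)$ converge.

Select $\rho_1>0$ such that $2\rho_1+\pi K_+\max_{|x-e_0|\le\rho_1}|y(x)|<2$. Each interval $I_j\triangleq[t_j,t_j+2\pi]$ contains a half-period over which $\sin t$ integrates to $\pm2$. By (17), $|e-e_0|$ exceeds $\rho_1$ somewhere on $I_j$. After passing to a subsequence, every $e(I_j)$ contains a fixed interval $J$ of length $\rho_1$ with endpoint $e_0$, and leading unit eigenvectors $v_j$ of $P(t_j)$ converge to a unit vector $v$.

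By (4), $q\ge q_j(e)$ on $I_j$, where

$$q_j(x)\triangleq4K_-^2\exp(-2\pi\kappa)\,\|P(t_j)\|\,y(x)^4\,\big(v_j^Tb(x)\big)^2 .$$

Using $|\dot e|\le\Lambda$ and (19),

$$\int_J\frac{q_j(x)}{1+q_j(x)}\,\frac{x^2}{y(x)^2}\,dx\le\Lambda C .$$

Since $v^Tb$ is a nonzero polynomial, $q_j(x)\to\infty$ for all but finitely many $x$. By Fatou's lemma, $x^2/y(x)^2$ is integrable on $J$. However, this function equals $x^2/(x-\varepsilon)^2$ for $y_1$ and is at least $\varepsilon^4/x^4$ for $y_2$. Neither is integrable on either side of $e_0$, which is a contradiction.

(c) Here, $b=1$, $K=\hat W_a$, and $|y|\le|e|$. While $K>0$, (18) and $\frac1{2K}+\frac K2\ge1$ give $\dot{\hat W}_c\ge\kappa m(1-\hat W_c)$. Thus, on the whole maximal interval,

$$\hat W_c\ge c_-\triangleq\min\big(1,\hat W_c(0)\big),\qquad K\ge\min\Big(K(0),\frac{\eta_{a1}c_-}{\eta_{a1}+\eta_{a2}}\Big)>0 .$$

Suppose that $\hat W_a$ is bounded. As in (b), $e$, $\omega$, and $r$ are bounded. The critic equation is then linear with coefficients bounded on finite intervals, so the solution is global. Since $\dot{\hat W}_c\ge-\kappa\hat W_c$, the actor equation gives

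$$\hat W_a(t+1)\ge\eta_{a1}\exp(-\eta_{a1}-\eta_{a2}-\kappa)\,\hat W_c(t).$$

Hence, $\hat W_c$ is also bounded, which contradicts (b). ∎

Thus, for any fixed gains, adding enough neurons to this example makes the weights unbounded or destroys every positive lower bound on the feedback gain. This occurs even if the weights start at their ideal values. Theorem 4 does not assert that the tracking error diverges, or that $\omega$ remains PE along the failing solutions.

## VI. Conclusion

For bounded regressors, the excitation assumption of [1] is equivalent to the gain condition $\lambda\nu<\theta^*$. For analytic quasi-periodic PE regressors, the condition is exactly $N\lambda\nu<1$, and no bounded regressor allows a larger range. Beyond the threshold, additional forgetting does not increase the worst-case convergence rate. A critic driven by a Lipschitz PE regressor then remains robust exactly when (12) holds.

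The results do not contradict the theorem in [1]. They determine when its hypothesis is available, and show that PE of $\omega$ implies neither that hypothesis nor robustness of the critic.

The threshold is caused by the presence of $\Gamma$ in the normalization. It does not arise with a bounded normalizing signal [3], and the analysis does not cover saturated gain laws such as the one in [6]. Exact rates for such laws, and a closed-loop stability result in the regime (12), remain subjects for future research.
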